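# A MINIMAX PRINCIPLE WITHOUT COMPACTNESS FOR THE DUAL PROBLEM TO STATISTICAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jones proved a minimax theorem for continuous payoffs which are concave on a compact convex set and admit a continuous best response. We prove the minimax equality when that set is only closed under countable convex combinations, and the best response only satisfies a one-sided condition along segments. In the maximizing variable the payoff is assumed concave, and either upper semicontinuous or bounded below. In locally convex spaces, with the payoff value $-\infty$ allowed, the theorem holds on no other convex sets. We also disprove Jones's conjectured minimax principle for the Neyman–Pearson error. At a fixed level, we find the exact asymptotics of its largest possible failure as the error tends to zero.

## I. Introduction

An observation is to be assigned to one of two classes, whose densities with respect to a σ-finite measure $\nu$ are $p_1$ and $p_2$. In the dual problem of Jones [1], an opponent selects $p=(p_1,p_2)$ from a convex set $\Delta$ so as to make the error large. A minimax principle says that the classifier loses nothing by choosing a discriminant before the opponent moves. Jones derived such a principle from the following theorem.

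*Let $C$ be a topological space and $D$ a compact convex set. Let $f:C\times D\to R$ be continuous and concave in its second variable. If a minimizer $x(y)$ of $f(\cdot,y)$ can be chosen continuously in $y$, then $\min_x\max_y f=\max_y\min_x f$.*

Unlike the theorems of Fan [2] and Sion [3], this requires no convexity in $x$. Fan's inequality [4] extends it to quasi-concave payoffs, still on compact $D$. The closest later result is that of Ricceri [5, Theorems 1.1 and 1.2]. There $D$ is any convex set, but each $f(\cdot,y)$ must be lower semicontinuous with compact sublevel sets and a unique minimizer. Each of these results thus needs compactness on one side. The noncompact minimax criterion of Bachir [6] assumes a generalized convexity in the minimizing variable.

Two problems not covered by [1] will guide us.

**Example 1. The Countable Mixture Problem**

The opponent may use any mixture of countably many given pairs. A hardest pair need not exist. Is the likelihood ratio of some available mixture nevertheless nearly minimax?

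**Example 2. The Fixed False Alarm Problem**

The discriminant is chosen in advance, and its threshold is then adjusted to give false alarm probability $\beta$ for the actual pair. Jones obtained a minimax principle when $p_1$ is the same throughout $\Delta$, and conjectured that this restriction is unnecessary.

In Section II we remove compactness from Jones's theorem without imposing it on $C$, and we weaken continuity to a condition which needs no topology on $C$. The result contains both his theorem and Ricceri's theorem for concave payoffs. In Section III we show that the remaining hypothesis on $D$ is necessary, in a sense made precise there, and determine what happens for quasi-concave payoffs in Banach spaces. Section IV answers Example 1 affirmatively. Section V disproves the conjecture of Example 2 and gives an asymptotically sharp replacement.

## II. Countable Mixtures and a Minimax Principle

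Topological vector spaces are real and Hausdorff, and $C$ and $D$ are nonempty. A subset $D$ of such a space is *σ-convex* (CS-compact in [7]) if $\sum a_ny_n$ converges to a point of $D$ whenever $y_n\in D$, $a_n\ge0$ and $\sum a_n=1$. Compact convex sets are σ-convex. So are all closed bounded convex sets, and all open bounded convex sets, in a Banach space.

Let $C$ be any set. Call $f:C\times D\to[-\infty,\infty)$ *admissible* if each $f(x,\cdot)$ is concave and is either upper semicontinuous or bounded below. Put

$$m(y)=\inf_x f(x,y),\qquad D_0=\{y\in D:m(y)>-\infty\},\qquad v=\sup_y m(y).$$

Then $m$ is concave and $D_0$ is convex. A *best response* is a map $x(\cdot):D_0\to C$ with $f(x(y),y)=m(y)$. If $f$ is real valued and every $f(\cdot,y)$ has a minimizer, as in [1], then $D_0=D$. The minimax equality is trivial when $v=+\infty$. Given $y$ and $z$, we write $y_t=(1-t)y+tz$.

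Jones's proof works at a maximizer of $m$. We first construct a substitute for that point. The construction is a maximality argument of the kind used in the drop theorem [8] and Ekeland's principle [9], carried out with countable convex combinations as in Simons' inequality [10]. The idea of combining such an argument with a continuous selection appears in Vlasov's work on Chebyshev sets [11].

**Lemma 1.** *Let $D$ be σ-convex, $f$ admissible and $v$ finite. For each $r>v$ there is $y^*\in D_0$ such that*

$$m\big((1-t)y^*+tz\big)<(1-t)m(y^*)+tr\qquad(z\in D,\ 0<t\le1).\tag{1}$$

**Proof.** Put $h=r-m$, so that $h\ge r-v>0$. Call $t\in[0,1]$ a *step* at $y\in D_0$ if $h((1-t)y+tz)\le(1-t)h(y)$ for some $z\in D$. Zero is always a step, and $1$ never is. We must find a point with no positive step.

Start at any $u_0\in D_0$. Given $u_n$, choose a step $t_n$ at $u_n$ which is at least half the supremum of all steps there. Let $z_n$ be a corresponding point, and set $u_{n+1}=(1-t_n)u_n+t_nz_n$. Then

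$$0<r-v\le h(u_n)\le h(u_0)\prod_{k<n}(1-t_k).$$

Hence $t_n\to0$, and the numbers $A_n=\prod_{k\ge n}(1-t_k)$ are positive and increase to $1$. Also

$$A_{n+1}u_{n+1}=A_nu_n+(A_{n+1}-A_n)z_n .$$

By σ-convexity, $u_n$ therefore converges to

$$y^*=A_0u_0+\sum_{k\ge0}(A_{k+1}-A_k)z_k\in D,$$

and $y^*=A_nu_n+(1-A_n)w_n$ with $w_n\in D$.

The sequence $m(u_n)$ is nondecreasing, and $f(x,y^*)\ge\lim m(u_n)$ for every $x$. This is immediate if $f(x,\cdot)$ is upper semicontinuous. If $f(x,\cdot)$ is bounded below, it follows from

$$f(x,y^*)\ge A_nm(u_n)+(1-A_n)\inf_D f(x,\cdot).$$

Thus $y^*\in D_0$ and $h(y^*)\le\lim_k h(u_k)\le A_nh(u_n)$ for all $n$.

Suppose that $t>0$ is a step at $y^*$, with corresponding point $z$. Put $t'=1-(1-t)A_n\ge t$. Then $(1-t)y^*+tz=(1-t')u_n+t'z'$ for some $z'\in D$, and the value of $h$ at this point is at most $(1-t')h(u_n)$. So $t'$ is a step at $u_n$. This gives $t\le2t_n$ for every $n$, a contradiction. ∎

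Our main result has two parts. The first assumes nothing about best responses, not even their existence.

**Theorem 1.** *Let $D$ be σ-convex, $f$ admissible and $v$ finite.*

*(a) For $y,z\in D_0$ put*

$$F(y,z)=\lim_{\varepsilon\downarrow0}\ \inf\{f(x,z):f(x,y)\le m(y)+\varepsilon\}.$$

*Then $v=\inf_{y\in D_0}\sup_{z\in D_0}F(y,z)$.*

*(b) Suppose that a best response satisfies, for some $\kappa\ge0$,*

$$f(x(y),z)\le\kappa+\sup_{0<t\le1}f(x(y_t),z)\qquad(y,z\in D_0).\tag{2}$$

*Then*

$$v\le\inf_{x\in C}\sup_{z\in D_0}f(x,z)\le\inf_{y\in D_0}\sup_{z\in D_0}f(x(y),z)\le v+\kappa .$$

*In particular, if $\kappa=0$ the minimax equality holds on $C\times D_0$. If in addition $y^*$ maximizes $m$, then $(x(y^*),y^*)$ is a saddle point there.*

**Proof.** The lower bounds follow from $F(y,z)\ge m(z)$ and $f(x,z)\ge m(z)$.

Fix $r>v$, take $y^*$ from Lemma 1, and let $z\in D_0$. By (1), for each $0<t\le1$ there is $x_t\in C$ with

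$$f\big(x_t,(1-t)y^*+tz\big)<(1-t)m(y^*)+tr .$$

As in [1], concavity now gives

$$0\le(1-t)\big[f(x_t,y^*)-m(y^*)\big]<t\big[r-f(x_t,z)\big]\le t\big[r-m(z)\big].$$

Hence $f(x_t,z)<r$ for every $t$, and $f(x_t,y^*)\to m(y^*)$ as $t\downarrow0$. It follows that $F(y^*,z)\le r$ for all $z\in D_0$. Letting $r\downarrow v$ proves (a).

In (b) we may take $x_t=x((1-t)y^*+tz)$. Then (2) gives $f(x(y^*),z)\le r+\kappa$ for all $z\in D_0$, and the upper bound follows.

Finally, a maximizer $y^*$ of $m$ satisfies (1) for every $r>v$. When $\kappa=0$ we obtain $f(x(y^*),z)\le v=f(x(y^*),y^*)\le f(x,y^*)$. ∎

Condition (2) holds with $\kappa=0$ whenever each function $t\mapsto f(x(y_t),z)$ is lower semicontinuous at $0$. Jones's theorem, including its saddle point, is therefore a special case.

The coefficient of $\kappa$ cannot be reduced. Take $C=\{1,\dots,n\}$, let $D$ be the probability simplex, and let $f(i,y)$ be the $i$th coordinate of $y$. Then (2) holds with $\kappa=1$, and the minimax gap is $1-1/n$.

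**Corollary 1.** *Let $D$ be σ-convex, $f$ admissible and $m$ real valued. Let $C$ be a topological space. Suppose that each $f(\cdot,y)$ is lower semicontinuous and that each of its minimizing sequences has a cluster point. Let $M(y)$ be its set of minimizers. If the minimax equality holds on $M(y)\times D$ for every $y$, in particular if each $M(y)$ is a single point, then it holds on $C\times D$.*

**Proof.** We may assume $v$ finite. If $c>F(y,z)$, then $f(\cdot,y)$ has a minimizing sequence with $f(x_k,z)<c$. A cluster point $x$ lies in $M(y)$ and satisfies $f(x,z)\le c$. Therefore

$$\sup_zF(y,z)\ge\sup_z\inf_{x\in M(y)}f(x,z)=\inf_{x\in M(y)}\sup_zf(x,z)\ge\inf_{x\in C}\sup_zf(x,z).$$

Now apply Theorem 1(a). ∎

Ricceri's theorem for concave payoffs [5, Theorem 1.2] follows. A real concave function on a polytope is bounded below, so under his hypotheses Corollary 1 applies to every polytope in $D$. For $r>v$, the closed compact sets $\{x:f(x,y)\le r\}$ then have the finite intersection property, and hence a common point. Corollary 1 itself does not assume compact sublevel sets.

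## III. Necessity of the Hypotheses

The next result shows that, in locally convex spaces, the σ-convex sets are exactly the convex sets on which Theorem 1(b) holds.

**Theorem 2.** *Let $D$ be a convex subset of a locally convex space, and suppose that $D$ is not σ-convex. Then there are a set $C$, a payoff $f:C\times D\to[-\infty,\infty)$ and a best response such that:*

- *each $f(x,\cdot)$ is concave and upper semicontinuous;*
- *$t\mapsto f(x(y_t),z)$ is continuous on $[0,1]$ for all $y,z\in D_0$;*
- *$-\infty<v\le0$, while $\inf_x\sup_{z\in D_0}f(x,z)\ge\frac12$.*

**Proof.** If $D$ is unbounded, some continuous linear functional $\ell$ is unbounded above on $D$. Take $C=R$ and

$$f(x,y)=e^{-x}\big(\ell(y)-x-1\big).\tag{3}$$

The unique best response is $x(y)=\ell(y)$, and $m=-e^{-\ell}$. Thus $v=0$, while $\sup_yf(x,y)=\infty$ for every $x$.

Now let $D$ be bounded, and work in the completion of the space, where all countable convex combinations of points of $D$ converge.

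*Step 1: a gauge.* There is a point $b=\sum_{n\ge1}a_nu_n\notin D$ with $u_n\in D$, $a_n>0$ and $\sum a_n=1$. Choose $\varepsilon_n\in(0,1]$ tending to $0$ with $\sum_{n\ge2}a_n/\varepsilon_n<1$. For $n\ge2$ replace $u_n$ by $u_1+\varepsilon_n(u_n-u_1)$ and $a_n$ by $a_n/\varepsilon_n$, and adjust $a_1$ to keep the total weight $1$. This leaves $b$ unchanged and makes $u_n\to u_1$. After a translation we may suppose that $b=0$.

Let $K$ be the set of countable convex combinations of the $u_n$:

$$K=\Big\{u_1+\sum_{n\ge2}\lambda_n(u_n-u_1):\lambda_n\ge0,\ \sum_{n\ge2}\lambda_n\le1\Big\}.$$

The set of coefficients is compact under coordinatewise convergence, and the series converges uniformly on it. So $K$ is compact and convex, and it contains $0$. The function

$$g(y)=\inf\{s>0:-y\in sK\}\in[0,\infty]$$

is sublinear and lower semicontinuous, and it vanishes only at $0$.

Let $C\subset D$ be the ordinary convex hull of the $u_n$. Since $u_n\in K$ and $-a_nu_n\in(1-a_n)K$, the convex cone $\{g<\infty\}$ contains both $C$ and $-C$.

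*Step 2: the payoff.* Define

$$f(x,y)=\max_{0\le s\le1}\Big(\frac s2-g(y-sx)\Big).$$

This is concave and upper semicontinuous in $y$. We have $f(x,y)\ge-g(y)$. If $g(y)=\infty$, then $f(x,y)=-\infty$, because $g(y)\le g(y-sx)+sg(x)$. Hence $D_0=D\cap\{g<\infty\}$, which contains $C$. Also $f(x,x)\ge\frac12$ for every $x\in C$.

Say that $x\in C$ is a *descent point* for $y\in D_0$ if $g(y+\rho x)<g(y)-\rho/2$ for some $\rho>0$. By convexity the inequality persists for smaller positive $\rho$. The descent points for $y$ therefore form a convex set.

Some $u_n$ is a descent point for $y$. Indeed $y\ne0$, so $g(y)>0$ and $-y=g(y)\sum\lambda_nu_n$ for a probability vector $\lambda$. If $0<\rho<\lambda_ng(y)$, then $-(y+\rho u_n)\in(g(y)-\rho)K$.

Let $x$ be a descent point for $y$. Applying $g$ to the identity

$$(\rho+s)y=s(y+\rho x)+\rho(y-sx)$$

gives $g(y-sx)\ge g(y)+s/2$. Thus $f(x,y)=-g(y)$. We conclude that $m=-g\le0$ on $D_0$, and that every descent point minimizes $f(\cdot,y)$.

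*Step 3: the selection.* We use a standard partition of unity. Enumerate the pairs $(u_n,\rho)$, with $\rho$ a positive rational, as $(\xi_k,\rho_k)$. On $D_0$ set

$$\omega_k(y)=\min\Big\{2^{-k},\ \big[g(y)-\rho_k/2-g(y+\rho_k\xi_k)\big]^+\Big\},$$

$$\omega=\sup_k\omega_k>0,\qquad\pi_k=(\omega_k-\omega/2)^+,\qquad x(y)=\frac{\sum\pi_k(y)\xi_k}{\sum\pi_k(y)} .$$

Then $x(y)$ is a finite convex combination of descent points, so $x(\cdot)$ is a best response.

A finite lower semicontinuous convex function on a polytope is continuous [12, Theorem 10.2]. On a segment $[y,z]\subset D_0$ each $\omega_k$ is therefore continuous. So is $\omega$, since $\omega_k\le2^{-k}$. As $\omega$ has a positive minimum on the segment, all but finitely many $\pi_k$ vanish there. Hence $x(y_t)$ moves continuously in a polytope $\Pi\subset C$. Since $g$ is finite and continuous on the polytope $z-\operatorname{conv}(\Pi\cup\{0\})$, the function $f(x(y_t),z)$ is continuous in $t$. ∎

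Theorem 2 uses the value $-\infty$. For closed convex sets in Banach spaces there is also an exact answer under the continuity assumptions of [1]. By a *continuous problem* on $D$ we mean a topological space $C$, a continuous $f:C\times D\to R$, and a continuous best response defined on all of $D$.

**Theorem 3.** *Let $D$ be a closed convex subset of a Banach space, with the norm topology. The equality $\inf_x\sup_yf=\sup_y\inf_xf$ holds for all continuous problems on $D$*

*(i) which are concave in $y$, if and only if $D$ is bounded;*

*(ii) which are quasi-concave in $y$ and have unique minimizers in $x$, if and only if $D$ is weakly compact;*

*(iii) which are quasi-concave in $y$, if and only if $D$ is compact.*

**Proof.** Part (i) follows from Theorem 1 and the example (3).

Fan's inequality [4] concerns a real function $\Phi$ on $K\times K$, with $K$ compact and convex. If $\Phi$ is lower semicontinuous in the first variable, quasi-concave in the second, and zero on the diagonal, then $\Phi(\bar y,\cdot)\le0$ for some $\bar y\in K$. Taking $\Phi(y,z)=f(x(y),z)-m(y)$, we find in each compact convex $K\subset D$ a point $\bar y$ with

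$$f(x(\bar y),z)\le m(\bar y)\le v\qquad(z\in K).\tag{4}$$

This is the known sufficiency in (iii).

If $D$ is weakly compact, the continuous quasi-concave function $m$ is weakly upper semicontinuous and has a maximizer $y^*$. Given $z\in D$, apply (4) to $K=[y^*,z]$. Then $f(x(\bar y),y^*)\le m(y^*)$, so uniqueness forces $x(\bar y)=x(y^*)$. Hence $f(x(y^*),z)\le v$. This proves sufficiency in (ii).

For necessity in (ii), the example (3) disposes of unbounded sets. If $D$ is bounded but not weakly compact, James's theorem [13] gives a continuous linear functional $\ell_0$ which does not attain its supremum $c$ on $D$. Use (3) with $\ell=-\log(c-\ell_0)$, which is continuous, quasi-concave and unbounded above.

If $D$ is not compact, Klee's theorem [14] gives a continuous $T:D\to D$ without fixed points. Take $C=D$ and

$$f(x,y)=\Big(1-\frac{\|y-Tx\|}{\|x-Tx\|}\Big)^+ .$$

This is continuous, and quasi-concave in $y$. The identity map is a best response and $m=0$, but $\sup_yf(x,y)=1$ for every $x$. ∎

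## IV. Application – The Countable Mixture Problem

Let the classes have prior probabilities $\alpha$ and $1-\alpha$, where $0<\alpha<1$. Write $P$ and $Q$ for the laws with densities $p_1$ and $p_2$. A *test* is a measurable function $\varphi$ with values in $[0,1]$, giving the probability of deciding for class 2. Its expectations are written $P\varphi$ and $Q\varphi$. As in [1], the total error of a measurable real discriminant $L$ is

$$\mathcal E_\alpha(L;p)=\inf_t\big[\alpha P\{L>t\}+(1-\alpha)Q\{L\le t\}\big].$$

Put $\bar p=\alpha p_1+(1-\alpha)p_2$ and $L_p=(1-\alpha)p_2/\bar p$, with $L_p=0$ where $\bar p=0$. Thus $L_p$ is the likelihood ratio of $p$, rescaled increasingly to $[0,1]$.

The existence of a minimax *test* for dominated convex families is classical [15]; see [16] for the undominated case. Huber and Strassen [17] obtain a minimax likelihood ratio when the hypotheses are given by 2-alternating capacities. In the next result the discriminant is the likelihood ratio of a member of $\Delta$ itself. No compactness, parametrization, continuity or positivity is assumed.

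**Corollary 2.** *If a nonempty set $\Delta$ of pairs of $\nu$-densities is closed under countable mixtures, then*

$$\inf_{q\in\Delta}\ \sup_{p\in\Delta}\mathcal E_\alpha(L_q;p)=\sup_{p\in\Delta}\ \min_L\mathcal E_\alpha(L;p).$$

**Proof.** Call the right side $e$. The left side is clearly at least $e$.

Let $\nu'$ be a finite measure equivalent to $\nu$. Choose a sequence in $\Delta$ along which $\nu'\{\bar p>0\}$ tends to its supremum, and let $p^0$ be a mixture of this sequence with positive weights. Then $S=\{\bar p^0>0\}$ contains every set $\{\bar p>0\}$, $p\in\Delta$, up to a null set. The set

$$D=\{p\in\Delta:\bar p>0\text{ a.e. on }S\}$$

is σ-convex in $L^1\times L^1$. Let $C$ be the set of tests, fix $\varepsilon>0$, and put

$$f(\varphi,p)=\alpha P\varphi+(1-\alpha)Q(1-\varphi)+\varepsilon\int\varphi^2\bar p\,d\nu .$$

This is nonnegative and affine in $p$, and $v\le e+\varepsilon$. Pointwise minimization gives the best response

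$$\varphi_p=\min\Big\{1,\frac{(L_p-\frac12)^+}{\varepsilon}\Big\}=\int_0^1\mathbf 1\{L_p>\tfrac12+\varepsilon s\}\,ds .$$

Along a segment in $D$, the value of $L_p$ varies continuously at almost every point of $S$. Dominated convergence gives (2) with $\kappa=0$.

By Theorem 1 there is $q\in D$ with $f(\varphi_q,p)\le e+2\varepsilon$ for all $p\in D$. The bound extends to every $p\in\Delta$, since $(1-t)p+tp^0\in D$ for $0<t\le1$. As $\varphi_q$ is an average of tests of the form $\mathbf 1\{L_q>t\}$, we have $\mathcal E_\alpha(L_q;p)\le f(\varphi_q,p)\le e+2\varepsilon$. ∎

Closure under finite mixtures is not enough. Take $\alpha=\frac12$ and $p_1(k)=2^{-k-1}$ on $\{0,1,2,\dots\}$, and let $p_2$ range over the finitely supported laws on $\{1,2,\dots\}$. The test $\mathbf 1\{k\ge1\}$ shows that $e\le\frac14$. But each $L_q$ vanishes at some $k\ge1$, and has error $\frac12$ when $p_2$ is concentrated there.

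## V. The Neyman–Pearson Error

We turn to Example 2. Fix $0<\beta<1$. We allow a discriminant $L$ to depend on an independent uniform variable $U$ as well as on the observation $X$. Its *threshold tests* are

$$\operatorname{Prob}(L>t\mid X)+c\operatorname{Prob}(L=t\mid X),\qquad -\infty\le t\le\infty,\quad 0\le c\le1 .$$

For a given $L$, these are totally ordered by pointwise comparison. Let $\mathcal E^\beta(L;p)$ be the infimum of $Q(1-\psi)$ over threshold tests $\psi$ with $P\psi\le\beta$. For positive densities this agrees with the error defined in [1] whenever the latter is defined. Put

$$V_-(\Delta)=\sup_{p\in\Delta}\inf_L\mathcal E^\beta(L;p),\qquad V_+(\Delta)=\inf_L\sup_{p\in\Delta}\mathcal E^\beta(L;p).$$

By the Neyman–Pearson lemma, the inner infimum in $V_-$ is attained by the likelihood ratio. Restricting $L$ to a class which contains the likelihood ratios thus leaves $V_-$ unchanged and cannot decrease $V_+$. Jones's conjecture would therefore imply $V_+=V_-$ for the families of his Corollary 1.

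For $0<v\le1$, let $W(v)$ be the supremum of $V_+(\Delta)$ over all convex sets $\Delta$ of pairs of densities with $V_-(\Delta)\le v$.

**Theorem 4.** *(a) For every integer $n\ge1$,*

$$W(v)\le v\big(n+(\beta v)^{-1/n}\big).$$

*(b) For fixed $\beta$, as $v\downarrow0$,*

$$W(v)=(1+o(1))\;v\,\frac{\log(1/v)}{\log\log(1/v)} .$$

*This remains true if $\Delta$ is required to be the convex hull of finitely many pairs of finite normal mixtures on $R$. In particular, Jones's conjecture is false.*

**Proof.** Let $V_-(\Delta)\le v$. Put $\rho=(\beta v)^{-1/n}$ and $\mu_j=v\rho^j$ for $0\le j\le n$. We claim that there are tests $\varphi_j$ with

$$Q(1-\varphi_j)+\mu_j(P\varphi_j-\beta)\le v\qquad\text{for all }p\in\Delta.\tag{5}$$

For each single $p$, the Neyman–Pearson test satisfies this inequality. The left side is affine in $p$. It is also affine and weak* continuous on the weak* compact convex set of tests in $L^\infty(\nu)$. Fan's minimax theorem [2] therefore gives $\min_\varphi\sup_p=\sup_p\min_\varphi\le v$, which proves the claim. Since $\mu_0=v$ and $\mu_n=1/\beta$, we may take $\varphi_0=1$ and $\varphi_n=0$.

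Set $\psi_j=\min(\varphi_0,\dots,\varphi_j)$, and let $L$ be the number of $j\in\{1,\dots,n\}$ with $U<\psi_j(X)$. Every convex combination of $\psi_j$ and $\psi_{j+1}$ is a threshold test of $L$.

Given $p\in\Delta$, choose $j<n$ such that

$$s=P\psi_j-\beta\ge0,\qquad u=\beta-P\psi_{j+1}>0 .$$

With $\tau=s/(s+u)$, the test $\psi=(1-\tau)\psi_j+\tau\psi_{j+1}$ has $P\psi=\beta$.

For $i\le j$ we have $P\varphi_i\ge\beta+s$, so (5) gives $Q(1-\varphi_i)\le v$ and $\mu_js\le v$. Since $P\varphi_{j+1}\ge\beta-u$, it also gives $Q(1-\varphi_{j+1})\le v+\mu_{j+1}u$. Finally,

$$1-\psi\le\sum_{i=1}^j(1-\varphi_i)+\tau(1-\varphi_{j+1}).$$

As $\tau u\le s$, we obtain

$$Q(1-\psi)\le(j+1)v+\mu_{j+1}s\le nv+\rho v .$$

This proves (a).

Write $\Lambda=\log(1/v)$. For small $v$, take the least $n$ with $(\beta v)^{-1/n}\le\Lambda/(\log\Lambda)^2$. Then $n=(1+o(1))\Lambda/\log\Lambda$, and (a) gives the upper bound in (b). The matching examples are constructed in the Appendix. ∎

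## Appendix

We prove the lower bound in Theorem 4(b). Fix $0<\varepsilon<1/10$ and an integer $n\ge2$. Put

$$s_i=\min\Big(\frac\beta2,\,1-\beta\Big)\Big(\frac{\varepsilon^2}{n}\Big)^{i-1}\qquad(1\le i\le n).$$

Choose $w$ with

$$0<w\le\varepsilon s_n/n,\tag{6}$$

and put $\gamma=nw/\varepsilon$. Then $nw+\gamma\le2s_n\le\frac12$. On a set of $2n+2$ points $e,o,a_1,\dots,a_n,b_1,\dots,b_n$, define the laws

$$P_i=(\beta-2s_i)\delta_e+s_i\delta_{a_i}+2s_i\delta_{b_i}+(1-\beta-s_i)\delta_o,$$

$$Q_i=(1-nw-\gamma)\delta_e+w\sum_{k=1}^n\delta_{a_k}+\gamma\delta_{b_i}.$$

Let $\Delta$ be the convex hull of the $n$ pairs $(P_i,Q_i)$.

**The bound $V_-\le(1+\varepsilon)w$.** Let $\varphi_j$ be the indicator of $\{e\}\cup\{a_k:k\ne j\}\cup\{b_k:k\ge j\}$. Direct calculation gives the following values.

| | $i<j$ | $i=j$ | $i>j$ |
|---|---|---|---|
| $P_i\varphi_j-\beta$ | $-s_i$ | $0$ | $s_i$ |
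| $Q_i(1-\varphi_j)$ | $w+\gamma$ | $w$ | $w$ |

For $(P,Q)\in\Delta$ we have $P\varphi_1\ge\beta\ge P\varphi_n$. Choose $j<n$ with $P\varphi_j\ge\beta\ge P\varphi_{j+1}$, and put $\mu=\gamma/s_j$. Then $\mu s_i\ge\gamma$ for $i\le j$, and $\mu s_i\le\varepsilon w$ for $i>j$. By the table, both $\varphi=\varphi_j$ and $\varphi=\varphi_{j+1}$ satisfy

$$Q_i(1-\varphi)+\mu(P_i\varphi-\beta)\le(1+\varepsilon)w\qquad\text{for every }i.$$

The same inequality holds for the mixture $(P,Q)$. Some convex combination $\varphi$ of the two tests has $P\varphi=\beta$, and then $Q(1-\varphi)\le(1+\varepsilon)w$.

**The bound $V_+\ge(1-4\varepsilon)nw$.** Suppose not. Then some discriminant has threshold tests $\psi_1,\dots,\psi_n$ with

$$P_i\psi_i\le\beta,\qquad Q_i(1-\psi_i)<(1-4\varepsilon)nw .$$

The second inequality and (6) imply

$$1-\psi_i(e)\le2nw\le2\varepsilon s_i,\qquad1-\psi_i(b_i)\le nw/\gamma=\varepsilon .$$

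The first inequality then gives

$$s_i\psi_i(a_i)\le(\beta-2s_i)\big(1-\psi_i(e)\big)+2s_i\big(1-\psi_i(b_i)\big)\le4\varepsilon s_i .$$

These tests are totally ordered, so one of them, $\psi_k$, is the smallest. It satisfies $\psi_k(a_i)\le4\varepsilon$ for all $i$. Hence $Q_k(1-\psi_k)\ge(1-4\varepsilon)nw$, a contradiction.

**Passage to normal mixtures.** Number the points, and replace the $k$th by the normal law with mean $kM$ and variance $1$. Call the resulting family $\Delta_M$. An observation from $\Delta_M$ can be simulated from an observation from $\Delta$. Since discriminants may be randomized, $V_+(\Delta_M)\ge V_+(\Delta)$.

In the other direction, rounding to the nearest mean recovers the original point except with probability at most $\zeta$, where $\zeta\to0$ as $M\to\infty$. Compose a test of level $\beta$ with this rounding and multiply it by $\beta/(\beta+\zeta)$. The new test has level $\beta$, and its error under class 2 has increased by at most $\zeta+\zeta/\beta$. For large $M$, therefore,

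$$V_-(\Delta_M)\le(1+2\varepsilon)w,\qquad V_+(\Delta_M)\ge(1-4\varepsilon)nw .\tag{7}$$

The family $\Delta_M$ is convex. Its densities are positive and continuous, and depend continuously in the supremum norm on a parameter in a simplex. It thus satisfies the hypotheses of [1, Corollary 1]. Its likelihood ratios are real analytic, and they are nonconstant because $V_-<1-\beta$. They therefore have thresholds of exact level $\beta$. Already for $n=2$, when $\Delta_M$ is a segment, (7) contradicts the conjecture.

Finally, given small $v$, put $\Lambda=\log(1/v)$ and take

$$w=\frac v{1+2\varepsilon},\qquad n=\Big\lfloor(1-\varepsilon)\frac{\Lambda}{\log\Lambda}\Big\rfloor .$$

As $v\downarrow0$,

$$\log\frac n{\varepsilon s_n}=(1+o(1))\,n\log n=(1-\varepsilon+o(1))\Lambda,$$

so (6) holds for all sufficiently small $v$. By (7),

$$\liminf_{v\downarrow0}\frac{W(v)}{v\Lambda/\log\Lambda}\ge\frac{(1-\varepsilon)(1-4\varepsilon)}{1+2\varepsilon}.$$

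Letting $\varepsilon\downarrow0$ completes the proof. ∎
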